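\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\widehat f_n}
\newcommand{\ft}{\widetilde f_n}
\newcommand{\Dh}{\widehat D_n}
\newcommand{\Dt}{\widetilde D_n}

\begin{document}

\title{The cost of normalizing a centred discrete associated-kernel estimator of a convex probability mass function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A discrete associated-kernel estimator is usually divided by its total mass. We determine how much the result can gain over the empirical frequencies in mean integrated squared error, for non-random count kernels whose mean equals the target and whose normalizing variable is bounded. For every strictly convex probability mass function we find the order of the largest gain, with and without normalization: the division replaces a sum over the cells by its largest term. When consecutive second differences have ratio tending to one, we also obtain the exact constant for the normalized estimator. For a convex Zipf-type law with exponent $a>1$, the best such kernel saves a number of observations of order $n^{5/(a+4)}$ before normalization, and only $n^{4/(a+3)}$ after it. The CoM-Poisson kernel attains both orders. With a bandwidth of the order that is best before normalization, its normalized estimator is worse than the empirical frequencies, and for $a<2$ it even loses the rate $1/n$.
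\end{abstract}

\section{Introduction}\label{sec:Intro}

Discrete associated kernels are used to improve on the empirical frequencies when estimating a probability mass function (pmf). Examples are the kernels of \cite{AA76} and \cite{WR81}, the triangular kernels \citep{KSZ07} and the CoM-Poisson kernel \citep{HSF}; see \cite{KSK11} for the general method. The smoothed estimate need not have total mass one, and it is then divided by its mass. \cite{EKS} studied this normalized estimator, following \cite{AK09} and \cite{KV16}. We first fix the class of kernels considered here and recall their result. Throughout, $\N=\{0,1,\ldots\}$ and $W\geq2$ is an arbitrary fixed number.

\begin{definition}\label{def}
A kernel is a non-random family $K=(K_x)_{x\in\N}$ of pmfs. Let $Z_x$ have pmf $K_x$, and put
$$u(x)=1-K_x(x),\qquad w(z)=\sum_{x\in\N}K_x(z),\qquad x,z\in\N.$$
The kernel is ``centred at $x$'' if $Z_x$ takes values in $\N$ and $\E Z_x=x$. For $\varepsilon\in(0,1]$, the class $\K(\varepsilon)$ consists of the kernels that are centred at every $x$ and satisfy $u\leq\varepsilon$ and $w\leq W$.
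\end{definition}

The bandwidth is part of $K$, and the choice $\varepsilon=1$ puts no limit on the amount of smoothing. For a centred kernel, Chebyshev's inequality gives $u(x)\leq\mathrm{Var}\,Z_x$ and $w\leq1+(\pi^2/3)\sup_x\mathrm{Var}\,Z_x$. So a bound on $w$ is weaker than a bound on the variances.

Let $X_1,\ldots,X_n$ be independent with pmf $f$ on $\N$, and let $f_n$ be their empirical pmf. The non-normalized estimator, the normalizing variable and the normalized estimator are
$$
\ft(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad C_n=\sum_{x\in\N}\ft(x)=\frac1n\sum_{i=1}^nw(X_i),\qquad \fh=\frac{\ft}{C_n},
$$
with $\fh=f_n$ if $C_n=0$. Thus $w\leq W$ means that $C_n\leq W$ for every sample.

\begin{theorem}\citep{EKS}\label{th:EKS}
Let the kernel depend on $n$. If $\sup_x|\E Z_x-x|$ and $\sup_x\mathrm{Var}\,Z_x$ tend to $0$ (Assumption $\mathbf{(A1)}$), then $C_n\to1$ in mean square and $\fh(x)\to f(x)$ in probability. If both suprema are $\mathcal O(h_n)$ (Assumption $\mathbf{(A2)}$), $\sqrt n h_n\to0$ and $f(x)>0$, then $\sqrt n\{\fh(x)-f(x)\}$ converges in law to $\mathcal N(0,f(x)\{1-f(x)\})$.
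\end{theorem}

This is also the limit law of $f_n$. It therefore shows neither what smoothing gains nor what normalization costs. To measure both, let $\|\cdot\|$ be the norm of $\ell^2(\N)$ and define the gain
$$
\Dh=\Dh(K,f)=n^2\left\{\E\|f_n-f\|^2-\E\|\fh-f\|^2\right\}.
$$
Define $\Dt$ in the same way from $\ft$. We have $\E\|f_n-f\|^2=(1-\|f\|^2)/n$. Hence, when $\Dh=o(n)$, the empirical pmf needs about $\Dh/(1-\|f\|^2)$ additional observations to match $\fh$. This is its deficiency in the sense of \cite{HL70}.

For classical kernels on a finite support, the optimal smoothing parameter is in general of order $1/n$ and the gain is bounded; see, \textit{e.g.}, \cite{OLR06}. Unbounded deficiencies are known for distribution functions \citep{Reiss81}. For associated kernels, \cite{Senga17} compared approximate risks of particular non-normalized estimators, and noted that $\E C_n-1$ is the sum of the biases. For densities, \cite{GHU03} corrected the total mass in a way that cannot increase the integrated squared error. We know of no earlier sharp bound on the gain of a normalized estimator over a nonparametric class of kernels.

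In this paper we prove such a bound for $\K(\varepsilon)$ and convex $f$, and we construct kernels that attain it. The mechanism is as follows. By convexity, all the biases of $\ft$ have the same sign. They add up in $C_n$, and the division transfers their sum to the most probable cells. The smoothing is then limited by the $\ell^1$ norm of the bias instead of its $\ell^2$ norm. The kernels may depend on $n$ and on $f$, but data-driven bandwidths are not covered. Section \ref{sec:Results} states the results and illustrates them with the CoM-Poisson kernel. Section \ref{sec:Proofs} contains the proofs, which do not use Theorem \ref{th:EKS}.

\section{Results and illustrations}\label{sec:Results}

For $x\geq1$ put $\kappa(x)=f(x-1)-2f(x)+f(x+1)$ and, when this is positive, $\rho(x)=f(x)/\kappa(x)$. Our first assumption is strict convexity:
$$\mathbf{(B1)}\!:\;\;\kappa(x)>0\ \text{ for all }x\geq1.$$
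It implies that $f(x)=\sum_{j\geq1}j\kappa(x+j)$ is positive and decreasing. For $r>0$ define
\begin{equation}\label{SM}
S(r)=1+\inf_B\Big\{\sum_{x\in B}\rho(x)^2+rf(B^c)\Big\},\qquad
M(r)=1+\inf_B\Big\{\sup_{x\in B}\rho(x)^2+rf(B^c)\Big\}.
\end{equation}
Here $B$ ranges over the subsets of $\{x\geq1\}$, $B^c$ is the complement in this set, $f(B^c)$ is its probability, and an empty supremum is $0$. Clearly $S(r)=1+\sum_{x\geq1}\min\{\rho(x)^2,rf(x)\}$, and $M(r)\leq S(r)=o(r)$ as $r\to\infty$. The key fact is that a useful kernel must have a very accurate total mass.

\begin{proposition}\label{prop:Cn}
Under $\mathbf{(B1)}$ there is a constant $C=C(f,W)$ such that, for every $K\in\K(\varepsilon)$ with $\Dh\geq0$,
$$\E(C_n-1)^2+\E\|\fh-f_n\|^2\leq C\,M(n\varepsilon)/n^2.$$
\end{proposition}

The right side is $o(1/n)$. Any sequence of such kernels therefore satisfies the conclusions of Theorem \ref{th:EKS}, whether or not $\mathbf{(A1)}$ holds.

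\begin{theorem}[Order of the largest gain]\label{th:order}
Under $\mathbf{(B1)}$, for all $n\geq1$ and $\varepsilon\in(0,1]$,
$$
1+\sup_{K\in\K(\varepsilon)}\Dt\asymp S(n\varepsilon)\qquad\text{and}\qquad 1+\sup_{K\in\K(\varepsilon)}\Dh\asymp M(n\varepsilon),
$$
where ``$\asymp$'' means that the ratio lies between two positive constants depending only on $f$ and $W$. Both orders are attained by kernels with $|Z_x-x|\leq1$ and $\mathrm{Var}\,Z_x\leq\varepsilon$.
\end{theorem}

The first formula is the usual cell-by-cell balance of bias and variance, and serves as a benchmark. The second says that normalization turns the sum in \eqref{SM} into a supremum.

Many count laws are convex only in the tail, and a kernel tuned to such an $f$ may smooth some of the first cells without any bias. We exclude this by also testing the kernel on finitely many inflated versions of $f$. Write $\one_j$ for the unit mass at $j$.

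\begin{proposition}[Convex tails]\label{prop:tail}
Suppose that $f>0$ on $\N$ and that $\kappa(x)>0$ for all large $x$. Fix a sufficiently large integer $m$ and let $\mathcal F=\{f\}\cup\{(f+\one_j)/2:0\leq j\leq m\}$. Require centring only at $x>m$, and replace $\{x\geq1\}$ by $\{x>m\}$ in \eqref{SM}. Then Theorem \ref{th:order} holds for $\min_{g\in\mathcal F}\Dt(K,g)$ and $\min_{g\in\mathcal F}\Dh(K,g)$, with constants that also depend on $m$.
\end{proposition}

This version covers the symmetric triangular kernels with a fixed arm. Table \ref{tab} follows by inserting the order of $\rho$ in \eqref{SM}. Its first row contains the four simulation scenarios of \cite{EKS}. For these laws, in the sense of Proposition \ref{prop:tail}, no kernel of our class saves more than a bounded number of observations.

\begin{table}[!htbp]
\centering
\caption{Order of the largest gain over $\K(1)$ as $n\to\infty$. For non-convex laws it is understood as in Proposition \ref{prop:tail}.}\label{tab}
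\medskip
\begin{tabular}{lccc}
\hline\hline
Law & Order of $\rho(x)$ & $\ft$ & $\fh$\\ \hline
Poisson and its finite mixtures & $1/x$ & $1$ & $1$\\
Geometric, negative binomial & $1$ & $\log n$ & $1$\\
$f(x)\propto\exp(-x^\alpha)$, $0<\alpha<1$ & $x^{2-2\alpha}$ & $(\log n)^{5/\alpha-4}$ & $(\log n)^{4/\alpha-4}$\\
$f(x)\propto(x+1)^{-a}$, $a>1$ & $x^2$ & $n^{5/(a+4)}$ & $n^{4/(a+3)}$\\ \hline
\end{tabular}
\end{table}

The exact constant can be found under a second assumption, which holds in the last two rows:
$$\mathbf{(B2)}\!:\;\;\kappa(x+1)/\kappa(x)\to1\ \text{ as }x\to\infty.$$
For a pmf $p$ on $\mathbb Z$ and $s>0$, put
$$H(p)=1-\sum_kp(k)^2,\qquad V(p)=\sum_kk^2p(k),\qquad\psi(s)=\max_p\{H(p)-sV(p)\}.$$
By concavity, the maximizer is $p(k)=(\mu-sk^2/2)_+$, where $\mu$ makes the total mass one. This is the discrete form of the kernel of \cite{Epa69}; see \cite{RL95} and \cite{DFS26} for optimal discrete kernels. It equals $\one_0$ for $s\geq2$. Finally, let
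$$\Lambda=\inf\Big\{\frac{\|\phi\|^2}{(\sum_x\phi(x))^2}:\ 0\leq\phi\leq f,\ \phi(0)=f(0)\Big\}\in\big[f(0)^2,\|f\|^2\big].$$
If $f(1)\leq\|f\|^2$, every such $\phi$ satisfies $\langle\phi,f\rangle\geq\|f\|^2\sum_x\phi(x)$, and then $\Lambda=\|f\|^2$.

\begin{theorem}[Exact largest gain]\label{th:exact}
Under $\mathbf{(B1)}$ and $\mathbf{(B2)}$, as $n\to\infty$,
$$
\sup_{K\in\K(1)}\Dh\sim\Psi_n:=\inf_{t>0}\Big\{\frac{t^2}{\Lambda}+n\sum_{x\geq1}f(x)\,\psi\Big(\frac t{\rho(x)}\Big)\Big\}.
$$
\end{theorem}

The right side does not depend on $W$. We illustrate the results on Zipf-type laws:
$$\mathbf{(B3)}\!:\;\;\kappa(x)\sim c_0\,a(a+1)x^{-a-2}\ \text{ for some }a>1,\ c_0>0.$$
Then $f(x)\sim c_0x^{-a}$. By dominated convergence, the sum in $\Psi_n$ is equivalent to $c_0P_at^{(1-a)/2}$ as $t\to\infty$, where $P_a=\{a(a+1)\}^{(1-a)/2}\int_0^\infty y^{-a}\psi(y^{-2})\,dy$. Under $\mathbf{(B1)}$ and $\mathbf{(B3)}$ we thus obtain
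$$
\sup_{K\in\K(1)}\Dh\sim\frac{a+3}{(a-1)\Lambda}\left\{\frac{(a-1)\Lambda c_0P_a}{4}\,n\right\}^{4/(a+3)}.
$$
In contrast, a centred kernel satisfying $\mathbf{(A2)}$ with $\sqrt nh_n\to0$ has $\Dh\leq o(n^{2/(a+3)})$, by Theorem \ref{th:order}. It gains less than the square root of what is possible.

We now turn to the CoM-Poisson kernel with bandwidth $h\in(0,1]$. Here $K_0=\one_0$ and, for $x\geq1$, $K_x(z)\propto\lambda^z/(z!)^{1/h}$ on $\N$, with $\lambda$ chosen so that $\E Z_x=x$. As in \cite{EKS}, the kernel is centred at the target. (\cite{HSF} centre it at the observations, which gives a different estimator.) Let $q_s$ be the pmf on $\mathbb Z$ proportional to $\exp\{-k^2/(2s)\}$, and put
$$
I=\int_0^\infty\frac{H(q_s)}{s^a}\,ds,\qquad J(s)=\frac{a(a+1)V(q_s)}{2s^{a+2}},\qquad J_i=\int_0^\infty J(s)^i\,ds\quad(i=1,2).
$$

\begin{theorem}[CoM-Poisson kernel]\label{th:CMP}
The CoM-Poisson kernel belongs to $\K(1)$ as soon as $W$ exceeds an absolute constant. Under $\mathbf{(B1)}$ and $\mathbf{(B3)}$, the numbers $I,J_1,J_2$ are finite and positive, and if $h=h_n\to0$ with $nh^{a-1}\to\infty$, then
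\begin{align*}
\Dt&=\{1+o(1)\}\,c_0I\,nh^{a-1}-\{1+o(1)\}\,c_0^2J_2\,n^2h^{2a+3},\\
\Dh&=\{1+o(1)\}\,c_0I\,nh^{a-1}-\{1+o(1)\}\,c_0^2J_1^2\|f\|^2\,n^2h^{2a+2}.
\end{align*}
\end{theorem}

The first expansion is maximized by a bandwidth of order $n^{-1/(a+4)}$, and the second by one of order $n^{-1/(a+3)}$. The resulting gains have the optimal orders of Table \ref{tab}. The two bandwidths are not interchangeable. If $h\asymp n^{-1/(a+4)}$, then $-\Dh\asymp n^{6/(a+4)}$, so the normalized estimator is worse than $f_n$. If moreover $a<2$, then
$$\E\|\fh-f\|^2\asymp n^{-(2a+2)/(a+4)}\gg n^{-1}\asymp\E\|\ft-f\|^2.$$
The proof also shows that $\mathrm{Var}\,Z_x\to V(q_s)>0$ when $h\to0$ and $hx\to s>0$. So this kernel does not satisfy $\mathbf{(A1)}$, contrary to a statement in \cite{EKS}. Its gain comes from these very targets.

To close the section, we note that the loss needs both the division and the centring. If $C_n\geq1$, the pmf of the form $(\ft-\tau)_+$ is the projection of $\ft$ on the convex set of sub-probability sequences, and it is at least as close to $f$; this is the correction of \cite{GHU03}. If $C_n<1$, spreading the missing mass evenly over $n^3$ cells adds at most $3/n^3$ to the squared error. Thus a pmf can keep the gain of $\ft$. As for the centring, a vanishing drift can be enough to escape the bound.

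\begin{proposition}\label{prop:drift}
Under $\mathbf{(B3)}$, there are kernels with $\sup_x|\E Z_x-x|=\mathcal O(n^{-1/(a+4)})$ and $C_n\equiv1$ for which $\liminf n^{-5/(a+4)}\Dh>0$.
\end{proposition}

\section{Proofs of results}\label{sec:Proofs}

The letters $c$ and $C$ denote positive constants that depend at most on $f$, $W$ and $m$. The data and a generic observation $X$ have pmf $g$, with $g=f$ except for Proposition \ref{prop:tail}. For a random sequence $Y$ write $\|Y\|_E=(\E\|Y\|^2)^{1/2}$. Let $A$ be the matrix $A(x,z)=K_x(z)-\one_x(z)$, so that $Af_n=\ft-f_n$, and put
\begin{gather*}
\xi=f_n-g,\qquad U=\fh-f_n,\qquad\eta=\|U\|_E,\qquad\widetilde\eta=\|Af_n\|_E,\qquad b=Ag,\\
\gamma=C_n-1,\qquad\beta=\E\gamma=\textstyle\sum_xb(x),\qquad\sigma^2=\mathrm{Var}\,C_n,\qquad\Gamma^2=\E\gamma^2=\beta^2+\sigma^2,\\
\bar u=\E u(X),\qquad\chi=\E[\{w(X)-1\}g(X)],\qquad G(x)=g(x)-\E[K_x(X)^2],\qquad G=\textstyle\sum_xG(x).
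\end{gather*}
Thus $b$ is the bias of $\ft$. From $\ft=C_n\fh$ we get
\begin{equation}\label{U}
U=Af_n-\gamma\fh,\qquad C_nU=Af_n-\gamma f_n .
\end{equation}
In particular $|\eta-\widetilde\eta|\leq\Gamma$ and $\|b\|\leq\widetilde\eta\leq\eta+\Gamma$. Direct calculation also gives
\begin{equation}\label{A}
\E[A(x,X)^2]=2u(x)g(x)-G(x),\qquad|\chi|\leq\E|w(X)-1|\leq\E\sum_x|A(x,X)|=2\bar u+\beta.
\end{equation}

\begin{lemma}\label{lem}
For any kernel with $w\leq W$,
\begin{gather}
\Dt=2n\bar u-n^2\widetilde\eta^2+2n\langle g,b\rangle=nG-n(n-1)\|b\|^2+2n\langle g,b\rangle,\label{Dt}\\
\big|\Dh-(2n\bar u-n^2\eta^2+2n\chi)\big|\leq8n(\eta+\Gamma)+4n^{3/2}\eta\Gamma,\label{Dh}\\
\|\gamma\xi\|_E\leq2\Gamma/\sqrt n.\label{mixed}
\end{gather}
If moreover $b\geq0$, then $\chi\geq0$ and, with $T=1+n\bar u+n^2\beta^2$,
\begin{equation}\label{lin}
\big|\Dh-(nG-n^2\|b-\beta g\|^2+2n\chi)\big|\leq C\big\{(1+n\sigma)\sqrt T+T/\sqrt n+T^{3/2}/n\big\}.
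\end{equation}
\end{lemma}

\begin{proof}
We have $n\E\langle Af_n,\xi\rangle=\E\langle A(\cdot,X),\one_X-g\rangle=-\bar u-\langle g,b\rangle$. By \eqref{A}, we also have $\widetilde\eta^2=\|b\|^2+(2\bar u-G-\|b\|^2)/n$. Expanding $\|\xi+Af_n\|^2$ gives \eqref{Dt}.

Let $Y=w(X)-1-\beta$ and $Y'=\one_X-g$. Both have mean zero, $\|Y'\|^2\leq2$ and $\E\|Y'\|^2\leq1$. By independence,
$$
n^4\|(\gamma-\beta)\xi\|_E^2=n\E[Y^2\|Y'\|^2]+n(n-1)\big\{\E Y^2\,\E\|Y'\|^2+2\|\E[YY']\|^2\big\}\leq3n^2\E Y^2=3n^3\sigma^2.
$$
Hence $\sqrt n\|\gamma\xi\|_E\leq|\beta|+\sqrt3\sigma\leq2\Gamma$, which is \eqref{mixed}. Next, $n\E[\gamma\langle g,\xi\rangle]=\chi-\beta\|g\|^2$. Expanding $\|\xi+U\|^2$ and using \eqref{U}, we find
$$
\Dh=2n\bar u-n^2\eta^2+2n\chi+2n\langle g,b\rangle-2n\beta\|g\|^2+2n^2\E\langle\fh-g,\gamma\xi\rangle.
$$
Since $\|\fh-g\|_E\leq n^{-1/2}+\eta$, this and \eqref{mixed} give \eqref{Dh}.

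Let $b\geq0$. Then $\chi=\sum_x\{\sum_zK_x(z)g(z)^2-g(x)^2\}\geq\|g+b\|^2-\|g\|^2\geq0$ by the Cauchy--Schwarz inequality. Moreover $\|b\|\leq\beta$, and \eqref{A} gives $2\bar u-G\leq2\bar u+\beta$ and $n\sigma^2\leq W(2\bar u+\beta)$. So $\widetilde\eta$, $\Gamma$, $\eta$ and $\eta_0:=\|Af_n-\beta g\|_E$ are all at most $C\sqrt T/n$. By \eqref{U},
$$U=(Af_n-\beta g)-(\gamma-\beta)\fh-\beta(\fh-g),$$
and therefore $|\eta-\eta_0|\leq\sigma+\beta(n^{-1/2}+\eta)$. Finally, $\eta_0^2=\|b-\beta g\|^2+(2\bar u-G-\|b\|^2)/n$. Substitution in \eqref{Dh} yields \eqref{lin}.
\end{proof}

Convexity enters through a discrete Taylor formula. For $x\geq1$ and $k\geq-x$,
\begin{equation}\label{R}
\begin{split}
R_x(k)&:=f(x+k)-f(x)-\frac k2\{f(x+1)-f(x-1)\}\\
&\phantom{:}=\frac{|k|}2\kappa(x)+\sum_{j=1}^{|k|-1}(|k|-j)\,\kappa(x+j\operatorname{sgn}k).
\end{split}
\end{equation}
The weights in the last line add up to $k^2/2$. If $K$ is centred at $x$ and $g=f$, then $\mathbf{(B1)}$ gives
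\begin{equation}\label{bias}
b(x)=\E R_x(Z_x-x)\geq u(x)\kappa(x)/2.
\end{equation}
Centring at $0$ forces $K_0=\one_0$, so that $u(0)=b(0)=0$.

\begin{proof}[Proof of Proposition \ref{prop:Cn}, Theorem \ref{th:order} and Proposition \ref{prop:tail}]
Under $\mathbf{(B1)}$ set $m=0$ and $\mathcal F=\{f\}$. In the setting of Proposition \ref{prop:tail}, let $\kappa(x)>0$ for $x>m_0$. For such $x$, \eqref{R} gives $R_x(k)\geq|k|\kappa(x)/2$ when $x+k\geq m_0$. When $x+k<m_0$,
$$R_x(k)-|k|\kappa(x)/2\geq\min_{z<m_0}f(z)-f(x)-x\{f(x-1)-f(x)\}.$$
This is positive for large $x$, because $f(x-1)-f(x)$ is summable and eventually decreasing. So \eqref{bias} holds for all $x>m$ once $m$ is large enough.

In both settings, every $g\in\mathcal F$ satisfies $f/2\leq g\leq Cf$. For $x>m$ its bias satisfies $b(x)\geq0$, and its second difference satisfies $0\leq\kappa_g(x)\leq C\kappa(x)$. Put $P=n\sum_xu(x)f(x)$ and $Q=1+P$.

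\medskip\noindent\textbf{$\diamond$ Step 1: Control of the normalizing variable.}
Fix $g\in\mathcal F$ and let $y=m+1$. We claim that
$$|\gamma|f_n(y)\leq W\|U\|+|A\xi(y)|.$$
Suppose that $\gamma\geq0$, and let $x^*$ be a mode of $f_n$. Then $Af_n(x^*)\leq0$, and \eqref{U} gives $\gamma f_n(y)\leq\gamma f_n(x^*)\leq W\|U\|$. If $\gamma<0$, then \eqref{U} and $b(y)\geq0$ give $|\gamma|f_n(y)=C_nU(y)-Af_n(y)\leq\|U\|+|A\xi(y)|$. This proves the claim.

Since $|A(y,z)|\leq u(y)$ for all $z$, we have $\E|A\xi(y)|^2\leq u(y)/n\leq CQ/n^2$. By Hoeffding's inequality, $f_n(y)\geq g(y)/2$ outside an event of probability at most $e^{-cn}$, on which $|\gamma|\leq W$. Therefore
\begin{equation}\label{Gam}
n\Gamma\leq C(n\eta+\sqrt Q).
\end{equation}

\medskip\noindent\textbf{$\diamond$ Step 2: Upper bounds on the gains.}
We may assume that $\Dh\geq0$ for all $g\in\mathcal F$. Then $\eta\leq2/\sqrt n$, and \eqref{A}, \eqref{Dh} and \eqref{Gam} give $0\leq\Dh\leq-n^2\eta^2+C(Q+n\eta)$. It follows that
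\begin{equation}\label{apriori}
\Dh\leq CQ\quad\text{and}\quad n(\eta+\Gamma+\|b\|)\leq C\sqrt Q\qquad\text{for all }g\in\mathcal F.
\end{equation}
For $j\leq m$ we have $nu(j)\leq C\sqrt Q$. Under $\mathbf{(B1)}$ this holds because $u(0)=0$. In the other setting it follows from \eqref{apriori}, since $u(j)=Af(j)-2Ag(j)$ for $g=(f+\one_j)/2$. Now take $g=f$. By \eqref{bias} and \eqref{apriori},
$$
n\sum_{x>m}u(x)\kappa(x)\leq2n\Big\{\beta-\sum_{x\leq m}b(x)\Big\}\leq C\sqrt Q.
$$
As $f=\rho\kappa$ and $u\leq\varepsilon$, every $B\subseteq\{x>m\}$ satisfies
\begin{equation}\label{Q}
Q\leq C\sqrt Q\,\big\{1+\sup_{x\in B}\rho(x)\big\}+n\varepsilon f(B^c).
\end{equation}
Hence $Q\leq CM(n\varepsilon)$. With \eqref{apriori}, this proves Proposition \ref{prop:Cn} and the upper bound on $\Dh$.

If instead $\Dt\geq0$ on $\mathcal F$, then \eqref{Dt} gives $0\leq\Dt\leq CQ-n^2\|b\|^2+2n\|b\|$. So $\Dt\leq CQ$ and $n\|b\|\leq C\sqrt Q$. By \eqref{bias} and the Cauchy--Schwarz inequality, \eqref{Q} now holds with $(\sum_B\rho^2)^{1/2}$ in place of $\sup_B\rho$. Hence $Q\leq CS(n\varepsilon)$.

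\medskip\noindent\textbf{$\diamond$ Step 3: Kernels that attain the bounds.}
Consider
\begin{equation}\label{three}
K_x=\{1-u(x)\}\one_x+\tfrac12u(x)(\one_{x-1}+\one_{x+1}),
\end{equation}
with $u(x)=0$ for $x\leq m$. Then $w\leq2$ and $\mathrm{Var}\,Z_x=u(x)$. For $g\in\mathcal F$ we have $2n\bar u\geq P$, $b=u\kappa_g/2\geq0$ and $\E[A(x,X)^2]=u(x)^2\{6g(x)+\kappa_g(x)\}/4$. Each column of $A$ has at most three non-zero entries. Thus, with $\Sigma=n\sum_{x>m}u(x)^2\{f(x)+\kappa(x)\}$,
\begin{equation}\label{Sig}
n^2\widetilde\eta^2\leq n^2\|b\|^2+C\Sigma,\qquad n^2\Gamma^2\leq n^2\beta^2+C\Sigma.
\end{equation}
Let $\theta\in(0,1)$ be a small constant, on which the constants $C$ below do not depend.

For $\fh$, define $t>0$ by $2t^2=M(n\varepsilon)-1$, and let $B=\{x>m:\rho(x)\leq t\}$. By \eqref{SM}, $n\varepsilon f(B^c)\geq t^2$. Take $u=0$ on $B$ and $u=\theta t^2/\{nf(B^c)\}\leq\theta\varepsilon$ on $B^c$. Then $P=\theta t^2$, $n\|b\|\leq n\beta\leq C\theta t$ and $\Sigma\leq\theta^2t^2+\theta t$. So $n^2(\eta+\Gamma)^2\leq C(\theta^2t^2+1)$ by \eqref{Sig}. As $\chi\geq0$, \eqref{Dh} gives, for small $\theta$,
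$$\Dh\geq\theta t^2-C(\theta^2t^2+1)\geq cM(n\varepsilon)-C.$$

For $\ft$, take $u(x)=0$ at the cells where both $\rho(x)<1$ and $nf(x)<1$. At such a cell $f(x)<f(x-1)/2$, so these cells contribute at most $2$ to $S(n\varepsilon)$. At the other cells $x>m$ take $u=\theta\min\{\varepsilon,\rho^2/(nf)\}$, which is at most $\theta\min(1,\rho)$. Then $P\geq\theta\{S(n\varepsilon)-3\}$, $\Sigma\leq2\theta P$ and $n^2\|b\|^2\leq C\sum(nuf/\rho)^2\leq C\theta P$. By \eqref{Dt} and \eqref{Sig}, $\Dt\geq P/2\geq cS(n\varepsilon)-C$ for small $\theta$.

Finally, the choice $u=0$ has gain zero, which takes care of the additive constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
From $f(x)=\sum_jj\kappa(x+j)$ and $\mathbf{(B2)}$ we get $f(x+1)/f(x)\to1$ and $\rho(x)\to\infty$. So $M:=M(n)\to\infty$, while $M=o(n)$. The pmf $(1/6,2/3,1/6)$ shows that $\psi\geq1/6$ on $(0,1]$. Also $\psi\leq1$, and $\psi=0$ on $[2,\infty)$. Hence $\Psi_n\asymp M$ for large $n$. We shall use the fact that, for a symmetric pmf $p$,
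\begin{equation}\label{sym}
1-p(0)\leq2\{1-\max_kp(k)\}\leq2H(p).
\end{equation}
Fix $\delta\in(0,1/2)$.

\medskip\noindent\textbf{$\diamond$ Step 1: A bound for one target.}
Take an integer $k_0\geq1/\delta$. Let $N\geq k_0$ be so large that $f(x+k)\geq(1-\delta)f(x)$ and $\kappa(x+k)\geq(1-\delta)\kappa(x)$ for $x>N$ and $|k|\leq k_0$. Let $K$ be centred at $x>N$ and let $p$ be the pmf of $Z_x-x$. Move the mass of $p$ outside $[-k_0,k_0]$ evenly onto $\{0<|k|\leq k_0\}$, symmetrize, and call the result $p'$. Then $p'(0)=1-u(x)$,
$$\sum_kp'(k)^2\leq\sum_{|k|\leq k_0}p(k)^2+\frac{u(x)}{k_0}\qquad\text{and}\qquad V(p')\leq\sum_k\min(k^2,k_0^2)\,p(k).$$
By \eqref{sym}, $G(x)\leq f(x)\{H(p')+2\delta u(x)\}\leq(1+4\delta)f(x)H(p')$. By \eqref{R}, $2b(x)\geq(1-\delta)\kappa(x)V(p')$. Let $t_0$ attain the infimum $\Psi_n$ up to $1$, and put $t=t_0(1+4\delta)/(1-\delta)\leq C\sqrt M$. We obtain
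\begin{equation}\label{row}
G(x)-2tb(x)\leq(1+4\delta)f(x)\,\psi\big(t_0/\rho(x)\big),\qquad x>N.
\end{equation}

\medskip\noindent\textbf{$\diamond$ Step 2: The upper bound.}
Let $K\in\K(1)$ satisfy $\Dh\geq0$. The preceding proof gives $n\bar u\leq CM$ and $n(\eta+\widetilde\eta+\Gamma)\leq C\sqrt M$. In particular $n\beta=o(M)$. The $o$-terms below are uniform in $K$, for fixed $N$. Put $F=\sum_{x>N}f(x)$ and $\kappa_*=\min_{1\leq x\leq N+1}\kappa(x)$.

For $z\leq N$ and $x\notin\{0,z\}$, \eqref{R} gives $R_x(z-x)\geq\kappa_*/2$, so $K_x(z)\leq2b(x)/\kappa_*$. Summing over $x$ gives $w(z)-1\leq2\beta/\kappa_*$. Also $u(z)\leq2\beta/\kappa_*$ by \eqref{bias}. For $z>N$ we use $f(z)\leq F$ and \eqref{A}. Altogether $n\chi\leq CFM+o(M)$, and \eqref{Dh} becomes
\begin{equation}\label{up}
\Dh\leq2n\sum_{x>N}u(x)f(x)-n^2\eta^2+CFM+o(M).
\end{equation}

Let $U^0=Af_n-\gamma f$, so that $U^0-U=\gamma\xi+\gamma U$. By Hoeffding's inequality, $|\gamma|\leq\beta+n^{-1/4}=o(1)$ outside an event of probability at most $2\exp(-2\sqrt n/W^2)$. As $\gamma$ and $\|U\|$ are bounded, this and \eqref{mixed} show that $n\|U^0-U\|_E=o(\sqrt M)$. Hence $n^2\eta^2=n^2\|U^0\|_E^2+o(M)$.

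For $x\leq N$ we bound $\E[U^0(x)^2]$ below by its squared mean. For $x>N$ we expand the square and use $\E[Af_n(x)^2]\geq\E[A(x,X)^2]/n$ with \eqref{A}. This gives
$$
\|U^0\|_E^2\geq\sum_{x\leq N}\{\beta f(x)-b(x)\}^2+\frac1n\sum_{x>N}\{2u(x)f(x)-G(x)\}-2\widetilde\eta\,\Gamma F.
$$
If $\beta=0$, then $u=0$ and $\Dh=0$. Otherwise let $\phi=(f-b/\beta)_+$ on $[0,N]$ and $\phi=0$ beyond. This sequence is admissible in the definition of $\Lambda$, and $y:=\beta\sum_x\phi(x)\geq\sum_{x>N}b(x)-\beta F$. Therefore
$$
n^2\sum_{x\leq N}\{\beta f(x)-b(x)\}^2\geq\Lambda n^2y^2\geq2tny-\frac{t^2}\Lambda\geq2tn\sum_{x>N}b(x)-\frac{t^2}\Lambda-CFM.
$$
Inserting these bounds in \eqref{up} and using \eqref{row}, we obtain
\begin{align*}
\Dh&\leq\frac{t^2}\Lambda+n\sum_{x>N}\{G(x)-2tb(x)\}+CFM+o(M)\\
&\leq\Big(\frac{1+4\delta}{1-\delta}\Big)^2\Psi_n+CFM+o(M).
\end{align*}
Let $n\to\infty$, then $N\to\infty$, then $\delta\to0$.

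\medskip\noindent\textbf{$\diamond$ Step 3: A kernel that attains the bound.}
Let $\psi_0$ be defined as $\psi$, but with $p$ supported in $[-k_0,k_0]$. Then $\psi_0(s)=\psi(s)$ for $s\geq2/k_0^2$, and $\psi_0(s)\geq\psi(2/k_0^2)$ for smaller $s$. Since $\psi(0+)=1$, we can fix $k_0$ such that $\psi_0\geq(1-\delta)\psi$. The maximizer $p^s$ for $\psi_0(s)$ is unique, hence symmetric and continuous in $s\geq0$, and $\psi_0'(s)=-V(p^s)$.

Now let $t$ minimize $t^2/\Lambda+n\sum_{x\geq1}f(x)\psi_0(t/\rho(x))$. The derivative at $0$ is negative, so $t>0$. Put $p_x=p^{t/\rho(x)}$ for $x\geq1$ and $p_x=\one_0$ for $x\leq0$. The first-order condition and the minimum value read
\begin{equation}\label{foc}
\frac n2\sum_{x\geq1}\kappa(x)V(p_x)=\frac t\Lambda,\qquad n\sum_{x\geq1}f(x)H(p_x)-\frac{t^2}\Lambda\in[(1-\delta)\Psi_n,\Psi_n].
\end{equation}
Also $t^2\leq\Lambda\Psi_n$, and $t\to\infty$ because $\Psi_n=o(n)$. As $p_x=\one_0$ when $\rho(x)\leq t/2$, the first $x$ with $p_x\neq\one_0$ tends to infinity.

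Fix an integer $L\geq4k_0^2$. Put $\bar p_x=L^{-1}\sum_{j=0}^{L-1}p_{x-j}$ and $K^0_x(x+k)=\bar p_x(k)$. This kernel is centred for large $n$, and we mark its quantities by a superscript $0$. We have $f(x+j)\sim f(x)$ and $\kappa(x+j)\sim\kappa(x)$ for bounded $j$. So \eqref{sym} and the concavity of $H$ give
$$G^0\geq\{1-o(1)\}\sum_{x\geq1}f(x)H(p_x),\qquad n\bar u^0\leq CM.$$
By \eqref{R}, uniformly in $x$,
$$b^0(x)=\frac{1+o(1)}{2L}\sum_{x-L<z\leq x,\ z\geq1}\kappa(z)V(p_z).$$
Hence $n\beta^0\sim t/\Lambda$ and $\|b^0\|^2\leq\beta^0\max_xb^0(x)\leq\{1+o(1)\}(\beta^0)^2/L$. Since $|\bar p_{x+1}(k)-\bar p_x(k)|\leq1/L$, we also have $|w^0(z)-1|\leq\sum_k|\bar p_{z-k}(k)-\bar p_z(k)|\leq2k_0^2/L$.

Choose $\phi$ attaining $\Lambda$ up to $\delta$, with $\phi=f$ outside a finite set, and put $\beta=\beta^0/\sum_x\phi(x)$. At the finitely many $x$ with $\phi(x)<f(x)$, replace $K^0_x=\one_x$ by \eqref{three} with $u(x)=2\beta\{f(x)-\phi(x)\}/\kappa(x)$. The new kernel $K$ has bias $b=b^0+\beta(f-\phi)$, whose sum is indeed $\beta$, and $b-\beta f=b^0-\beta\phi$. The change alters $G$, $\bar u$ and $w$ by $\mathcal O(\beta)=o(M/n)$. So for large $n$ we have $K\in\K(1)$, $T\leq CM$ and, by \eqref{A},
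$$n^2\sigma^2\leq n(2\bar u+\beta)\sup_z|w(z)-1|\leq CMk_0^2/L.$$
Now \eqref{lin}, $\chi\geq0$ and \eqref{foc} give
\begin{align*}
\Dh&\geq n\sum_{x\geq1}f(x)H(p_x)-(\Lambda+\delta)\frac{t^2}{\Lambda^2}-\frac{Ck_0M}{\sqrt L}-o(M)\\
&\geq\Psi_n-C\big(\delta+k_0/\sqrt L\big)M-o(M).
\end{align*}
Let $n\to\infty$, then $L\to\infty$, then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:CMP}]
For $x\geq1$ write $\nu=1/h$, $s=hx$, $\zeta=\max(1,\sqrt s)\leq\sqrt x$, $\ell=\lambda^{1/\nu}$ and $p(k)=K_x(x+k)$.

\medskip\noindent\textbf{$\diamond$ Step 1: Shape of the kernel.}
We show that, with an absolute constant $C$,
\begin{equation}\label{env}
p(k)\leq\frac C\zeta\exp\Big(-\frac1{4s}-\frac{|k|}{4\zeta}\Big),\qquad k\neq0.
\end{equation}
The relation $z^\nu K_x(z)=\lambda K_x(z-1)$ gives the known identity $\E Z_x^\nu=\lambda$ \citep{DG16}, and also $\lambda\E(Z_x+1)^{-\nu}\leq1$. By Jensen's inequality, $x\leq\ell\leq x+1$. Hence $r_+=\{\ell/(x+1)\}^\nu$ and $r_-=(x/\ell)^\nu$ are at most $1$. For $j\geq0$,
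$$p(j+1)=r_+\Big(1+\frac j{x+1}\Big)^{-\nu}p(j),\qquad p(-j-1)=r_-\Big(1-\frac jx\Big)_+^\nu p(-j).$$
For $j\geq\zeta$ both factors are at most $e^{-\zeta/(4s)}\leq e^{-1/(4\zeta)}$. So $p(\pm k)\leq Cp(0)r_\pm e^{-k/(4\zeta)}$ for $k\geq1$.

If $s\geq1$, then $p(k)/p(0)\geq e^{-k(k+1)/(2s)}\geq e^{-1}$ for $0\leq k\leq\zeta$. Thus $p(0)\leq e/\zeta$, and \eqref{env} follows. If $s<1$, centring gives $r_+p(0)\leq\sum_{k\geq1}kp(k)=\sum_{k\geq1}kp(-k)\leq Cr_-p(0)$, and likewise $r_-\leq Cr_+$. Hence $r_\pm\leq C\sqrt{r_+r_-}=C(1+1/x)^{-\nu/2}\leq Ce^{-1/(4s)}$, and \eqref{env} follows again.

Let $h\to0$ and $hx\to s\in(0,\infty)$. Along a subsequence, $\ell-x\to\tau\in[0,1]$, and then $p(k+1)/p(k)\to e^{(\tau-k-1)/s}$ for every $k$. By \eqref{env}, $p$ converges with all its moments to the pmf proportional to $q_s(k)e^{k(\tau-1/2)/s}$. The limit has mean zero, so $\tau=1/2$. Therefore $p\to q_s$, with all moments.

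\medskip\noindent\textbf{$\diamond$ Step 2: Variance terms.}
Put $\omega(z)=u(z)+\sum_{x\neq z}K_x(z)$. For $z\geq1$, \eqref{env} shows that $u(z)$ and the terms with $z/2\leq x\leq2z$ add up to at most $Ce^{-1/(8hz)}$. For any $z$, the other targets $x\geq1$ satisfy $|z-x|\geq x/2$, and contribute at most $C\sum_x\exp\{-1/(4hx)-\sqrt x/8\}$. So $w$ is bounded by an absolute constant. Since $e^{-1/y}\leq Cy^a$, the last sum is $\mathcal O(h^a)$, and
$$\omega(z)\leq C\min\{1,h(z+1)\}^a.$$
Each of $u(z)$, $|w(z)-1|$ and $|1-\sum_xK_x(z)^2|$ is at most $2\omega(z)$.

Fix $s>0$ and let $z=\lfloor s/h\rfloor$. By Step 1 and dominated convergence over $z/2\leq x\leq2z$, we have $w(z)\to1$ and $1-\sum_xK_x(z)^2\to H(q_s)$. Moreover $h^{-a}f(z)\to c_0s^{-a}$ and $h^{-a}f(z)\omega(z)\leq C\min(1,s^{-a})$. Writing sums over $z$ as integrals over $s$, we find that $I<\infty$ and
\begin{equation}\label{var}
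G\sim c_0Ih^{a-1},\qquad\bar u=\mathcal O(h^{a-1}),\qquad\E|w(X)-1|=o(h^{a-1}).
\end{equation}

\medskip\noindent\textbf{$\diamond$ Step 3: Bias terms and conclusion.}
We have $0\leq R_x(k)\leq C(|k|/x)^{a+2}$. For $k\geq-x/2$ this follows from the second line of \eqref{R}, and for $k<-x/2$ from $R_x(k)\leq1$. For fixed $k$, $R_x(k)/\kappa(x)\to k^2/2$. Step 1 therefore gives $h^{-a-2}b(x)\to c_0J(s)$ when $hx\to s$. With $s=hx$, it also gives
$$0\leq h^{-a-2}b(x)\leq C(\zeta/s)^{a+2}e^{-1/(4s)}\leq C\min(1,s^{-1-a/2}).$$
By dominated convergence, $J_1$ and $J_2$ are finite, and
$$\beta\sim c_0J_1h^{a+1},\qquad\|b\|^2\sim c_0^2J_2h^{2a+3}=o(\beta^2).$$
Since $0\leq\langle f,b\rangle\leq\beta=o(G)$, the first expansion follows from \eqref{Dt}. For the second, put $T'=nh^{a-1}+n^2h^{2a+2}$. Then $T'\to\infty$, $T'=o(n^2)$ and $T=\mathcal O(T')$. By \eqref{var}, $n^2\sigma^2+n|\chi|\leq Cn\E|w(X)-1|=o(T')$. So \eqref{lin} gives $\Dh=nG-n^2\beta^2\|f\|^2+o(T')$, as required.
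\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
For an integer $L\geq1$ put $d_x=\frac14\min\{1,(x/L-1)_+\}$. Define $K_x(x+1)=d_x$, $K_x(x-1)=d_{x-1}$ and $K_x(x)=1-d_x-d_{x-1}$. This matrix is symmetric, so $C_n\equiv1$ and $\Dh=\Dt$. Also $0\leq\E Z_x-x=d_x-d_{x-1}\leq1/(4L)$. The bias is
$$b(x)=d_x\kappa(x)-(d_x-d_{x-1})\{f(x-1)-f(x)\}.$$
It vanishes for $x\leq L$, and $|b(x)|\leq Cx^{-a-2}$ otherwise, so $\|b\|^2\leq CL^{-2a-3}$. Every column of the matrix is a pmf, with weights $(1/4,1/2,1/4)$ beyond $2L$. Hence $G\geq\frac58\sum_{z>2L}f(z)\geq cL^{1-a}$. By \eqref{Dt},
$$\Dh\geq nG-2n^2\|b\|^2-1\geq cnL^{1-a}-Cn^2L^{-2a-3}-1.$$
It remains to take $L=\lceil L_0n^{1/(a+4)}\rceil$ with a large constant $L_0$.
\end{proof}

\end{document}
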